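# Marginal Posterior Density Estimation under Log-Concavity: A Square Root Law for the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The importance weighted marginal density estimator (IWMDE) recovers a marginal posterior density from posterior draws and evaluations of the unnormalized joint density. We determine how its variance depends on the dimension when the posterior is log-concave. Arbitrary convex constraints are allowed, and no smoothness or condition number is assumed.

For a $j$-dimensional marginal of a $k$-dimensional posterior, we construct an unbiased black box estimator whose standardized mean integrated squared error from $n$ independent draws is at most $(Ck/j)^{j/2}/n$, where $C$ is universal. Its only tuning input is the posterior covariance matrix within a factor of two. For one parameter the bound is of order $\sqrt{k}/n$, and each weight costs $O(\log k)$ expected evaluations. When $k\ge 48j$, an order constrained posterior shows that no weighting density and no linear reparametrization can improve the bound, apart from the value of $C$.

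The main step is a sharp geometric inequality. It implies that every projection of codimension $j$ of a convex body with identity covariance has at most $(Ck/j)^{j/2}$ times the volume of the body.

**Keywords:** Conditional density estimation, Constrained parameter space, Log-concave distribution, Monte Carlo, Projections of convex bodies, Slice sampling.

## 1 Introduction

Let $\pi$ be a posterior density on $R^k$ that can be evaluated only through a multiple $q$. Write $\theta=(x,y)$, where $x\in R^j$ is of interest and $y\in R^m$, $m=k-j\ge1$, is a nuisance parameter. We wish to estimate
$$\pi_X(x)=\int\pi(x,y)\,dy$$
from draws $\Theta_i=(X_i,Y_i)$, $1\le i\le n$.

Estimators that use only the $X_i$ converge at nonparametric rates, even for log-concave densities (Kim and Samworth 2016). The conditional marginal density estimator (CMDE) of Gelfand and Smith (1990) averages $\pi(x|Y_i)$. It is unbiased, but it needs normalized conditional densities. Chen (1994) removed this requirement with the IWMDE
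$$\hat\pi(x)=\frac1n\sum_{i=1}^n w(X_i|Y_i)\,\frac{q(x,Y_i)}{q(X_i,Y_i)},\tag{1.1}$$
where $w(\cdot|y)$ is any density on the support of $\pi(\cdot|y)$. He showed that the variance of a summand is smallest when (1.1) is the CMDE.

Chen raised two further matters. He regarded a universal rule for choosing $w$ as very hard to find, particularly under constraints. He also reported, from an eleven-parameter example, that the method was insensitive to the dimension. Later work has refined the weights (Wang, Chen, Kuo and Lewis 2019) and the sampling points (L'Ecuyer, Puchhammer and Ben Abdellah 2022). To our knowledge, it gives no variance bound in terms of the dimension alone, even for the CMDE. The obstacle is that many nuisance parameters can nearly determine $X$ while being uncorrelated with it.

For a uniform posterior on a convex body, the integrated second moment of the CMDE is the volume of a projection divided by the volume of the body. Suppose that the covariance matrix is the identity. The inequality of Rogers and Shephard (1958) then gives a bound of order $k^j$ for fixed $j$. For $j=1$, the order $\sqrt k$ is known on average over directions, through the surface area (see Giannopoulos, Koldobsky and Valettas 2018). It is also known for all directions in a different affine position (Ball 1991). Our problem needs a prescribed direction, and a position that can be learned from draws.

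In this paper we answer both questions for log-concave posteriors. This class includes logistic, probit, Poisson and known-variance normal regression with a log-concave prior and convex constraints. The worst-case cost of dimension for the best linearly reparametrized IWMDE is $(k/j)^{j/2}$, up to a factor $C^j$ (the lower bound is for $k\ge48j$). One automatic weighting rule attains it.

The proof uses a variance inequality that comes from the recent work on the logarithmic Brunn–Minkowski conjecture by OpenAI (2026), and from its centered version by Liu, Sun and Xiong (2026). We claim no novelty for that inequality. The new results are Theorems 2.1, 2.2 and 3.1.

Section 2 states the square root law, and Section 3 gives the weighting rule. Section 4.1 treats an order constrained model, which yields the lower bound. Section 4.2 gives consequences for geometry and regression. Section 5 discusses the scope of the results. The longer proofs are in the appendices.

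## 2 The Square Root Law

Throughout, $C$ and $c$ denote positive universal constants whose values may change, and $|K|$ is the volume of $K$. Let $\Sigma$ be the posterior covariance matrix, with blocks $\Sigma_x,\Sigma_{xy},\Sigma_{yx},\Sigma_y$. Put
$$\Sigma_{x\cdot y}=\Sigma_x-\Sigma_{xy}\Sigma_y^{-1}\Sigma_{yx},\qquad \sigma=(\det\Sigma_x)^{1/2}.$$
We measure error by the standardized mean integrated squared error
$$\mathcal R(\hat\pi)=\sigma\,E\int\{\hat\pi(x)-\pi_X(x)\}^2dx,$$
which does not depend on the units of $x$.

The integrated second moment of a summand of the CMDE satisfies
$$E\int\pi(x|Y)^2dx\;\le\;E\sup_x\pi(x|Y)=\int\sup_x\pi(x,y)\,dy\;\stackrel{def}{=}\;S(\pi).\tag{2.1}$$
Our main result bounds $S(\pi)$ by second moments alone.

**Theorem 2.1** *For every log-concave density $\pi$ on $R^j\times R^{k-j}$, $1\le j<k$,*
$$S(\pi)\le\left(\frac{Ck}{j}\right)^{j/2}(\det\Sigma_{x\cdot y})^{-1/2}.\tag{2.2}$$

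**Proof:** See Appendix B. ■

Correlation alone can make the risk of the CMDE arbitrarily large, already for a bivariate normal posterior. It can, however, be removed. For an $m\times j$ matrix $B$, set
$$Y^B=Y-BX,\qquad q^B(x,y)=q(x,y+Bx).$$
This leaves $\pi_X$ unchanged and needs no new draws. Let $\hat\pi_{B,w}$ denote (1.1) in these coordinates. Every linear choice of the nuisance parameter is an invertible linear function of some $Y^B$, so these estimators exhaust the linearly reparametrized IWMDEs.

**Theorem 2.2** *Let the draws be independent, and let $\pi$ range over the log-concave densities on $R^k$. Then*
$$\frac1n\left(\frac{k}{49j}\right)^{j/2}\le\;\sup_\pi\,\inf_{B,w}\mathcal R(\hat\pi_{B,w})\;\le\frac1n\left(\frac{Ck}{j}\right)^{j/2}.$$
*The upper bound holds for all $1\le j<k$, and the lower bound for $k\ge48j$.*

**Proof:** Take $B=\Sigma_{yx}\Sigma_x^{-1}$, so that $X$ and $Y^B$ are uncorrelated. Let $w$ be the conditional density of $X$ given $Y^B$. The resulting estimator is the CMDE, which is unbiased, so (2.1) and (2.2) give the upper bound. The lower bound is proved in Section 4.1. ■

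The choice made in this proof uses the exact covariance matrix and the normalized conditional densities. The next section dispenses with both.

## 3 A Universal Choice of Weights

Let $\hat\Sigma$ be a fixed matrix with
$$\tfrac12\Sigma\le\hat\Sigma\le2\Sigma.\tag{3.1}$$
For log-concave $\pi$, a separate pilot sample of $Ck$ independent draws supplies such a matrix with probability at least $1-e^{-c\sqrt k}$. This is the covariance estimation theorem of Adamczak, Litvak, Pajor and Tomczak-Jaegermann (2010), applied to differences of pairs of draws. Set
$$B=\hat\Sigma_{yx}\hat\Sigma_x^{-1},\qquad Q=\hat\Sigma_x^{1/2}[-\sqrt3,\sqrt3]^j.$$

We borrow the auxiliary level and the randomly placed box of slice sampling (Neal 2003). For each draw, use fresh random numbers to carry out the following steps.

1. Generate $T_i$ uniformly on $(0,q(\Theta_i))$ and $Z_i$ uniformly on $X_i+Q$.
2. Define $K_i=\{x\in Z_i+Q:\ q^B(x,Y_i^B)\ge T_i\}$. Testing membership in $K_i$ takes at most one evaluation of $q$.
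3. Generate uniform points in $Z_i+Q$ until one falls in $K_i$. If $N_i$ points were needed, set $w_i=N_i/|Q|$.

The estimator is
$$\tilde\pi(x)=\frac1n\sum_{i=1}^n w_i\,1\{x\in K_i\}.\tag{3.2}$$
This is an IWMDE for the augmented parameter $(x,y,z,t)$, in which the uniform weight $1/|K_i|$ is replaced by an unbiased estimate. As with (1.1), the weights are computed once, and each point $x$ then costs at most one evaluation per draw.

When $j=1$ and $\pi$ is log-concave, $K_i$ is an interval and Step 3 can be shortened. On each side of $X_i$, test the points at distances $|Q|,|Q|/2,|Q|/4,\dots$ until one lies in $K_i$. The last rejected points on the two sides bound an interval $J_i\supset K_i$ with $|J_i|\le2|K_i|$. Now run Step 3 in $J_i$, and set $w_i=N_i/|J_i|$.

**Theorem 3.1** *Let $\pi$ be log-concave and assume (3.1). Let the draws form a stationary reversible Markov chain with spectral gap at least $\gamma\in(0,1]$; independent draws have $\gamma=1$. Then $\tilde\pi(x)$ is unbiased for almost every $x$, and*
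$$\mathcal R(\tilde\pi)\le\frac{1}{\gamma n}\left(\frac{Ck}{j}\right)^{j/2}.$$
*The expected number of evaluations for one weight is at most $(Ck/j)^{j/2}$. For $j=1$, the shortened rule has the same guarantees and needs $O(\log k)$ expected evaluations.*

**Proof:** We drop the index $i$. Given $(Y^B,Z,T)$, the point $X$ is uniform on $K$. Given these variables and $X$, the count $N$ is geometric with success probability $|K|/|Q|$, or $|K|/|J|$ under the shortened rule. In either case $w$ has conditional mean $1/|K|$ and conditional second moment at most $2/|K|^2$. Hence $g(x)=w1\{x\in K\}$ has mean $\pi_X(x)$ almost everywhere, and
$$E\int g^2\le2E\frac1{|K|}.$$

The vector $(X,Y^B,Z)$ has a log-concave density $\bar\pi$ in dimension $k+j\le2k$. Rescale $T$ so that it is a level of $\bar\pi$. The density of $(Y^B,Z,T)$ is then $|K|$, and therefore $E(1/|K|)\le S(\bar\pi)$.

Schur complements are monotone, and $X$ and $Y^B$ are uncorrelated under $\hat\Sigma$. By (3.1), the residual covariance of $X$ after linear regression on $Y^B$ is thus at least $\hat\Sigma_x/2\ge\Sigma_x/4$. The noise $Z-X$ is independent of $\Theta$ and has covariance $\hat\Sigma_x$. So the residual covariance after regression on $(Y^B,Z)$ is at least
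$$(4\Sigma_x^{-1}+\hat\Sigma_x^{-1})^{-1}\ge\Sigma_x/6.$$
Theorem 2.1, applied to $\bar\pi$, gives
$$\sigma\,E\frac1{|K|}\le\left(\frac{Ck}{j}\right)^{j/2}.\tag{3.3}$$

Conditioning on the chain and using the spectral theorem,
$$\operatorname{Var}\tilde\pi(x)\le\frac{2}{\gamma n}\operatorname{Var}E\{g(x)|\Theta\}+\frac1nE\operatorname{Var}\{g(x)|\Theta\}\le\frac{2}{\gamma n}Eg(x)^2.$$
Integration over $x$ proves the risk bound.

Since $EN=|Q|E(1/|K|)$ and $|Q|\le24^{j/2}\sigma$, the cost bound also follows from (3.3). Under the shortened rule, $EN\le2$. The distance from $X$ to either endpoint of $K$ is $|K|$ times a uniform variable. By Jensen's inequality, the expected number of halvings is at most $C+2\log_2\{|Q|E(1/|K|)\}=O(\log k)$. ■

## 4 Illustration of the Square Root Law

### 4.1 An Order Constrained Model

Let $r=\lfloor k/j\rfloor\ge48$. Take $j$ increasing sequences of $r$ parameters each, subject to
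$$0\le\theta_{b,l}-\theta_{b,l-1}\le1,\qquad 1\le b\le j,\quad1\le l\le r,\qquad\theta_{b,0}=0.$$
Any remaining parameters lie in $[0,1]$. Let the posterior be flat on this set, and let $X=(\theta_{1,r},\dots,\theta_{j,r})$.

The increments and the remaining parameters form a vector $e$ that is uniform on $[0,1]^k$. Thus $\sigma=(r/12)^{j/2}$. A univariate log-concave density is bounded by the reciprocal of its standard deviation, so $\sup\pi_X\le1/\sigma$.

Fix any $B$, and write $X=A_1e$ and $Y^B=A_2e$. The $k\times k$ matrix obtained by stacking $A_1$ and $A_2$ has determinant $\pm1$. Every $j\times j$ minor of $A_1$ is $0$ or $\pm1$. Laplace expansion and the volume formula for a zonotope therefore give
$$1\le\sum_{|I|=m}|\det(A_2)_I|=\big|A_2[0,1]^k\big|\stackrel{def}{=}S_B,$$
where $I$ runs over sets of columns.

Let $K_y$ be the support of $X$ given $Y^B=y$. The density of $Y^B$ is $|K_y|$, so $E(1/|K_{Y^B}|)=S_B$. A summand $g$ of $\hat\pi_{B,w}$ vanishes outside $K_{Y^B}$ and satisfies $E(\int g\,|\,Y^B)=1$. By the Cauchy–Schwarz and Jensen inequalities,
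$$E\int g^2\ge E\frac{(\int g)^2}{|K_{Y^B}|}\ge S_B\ge1.$$
Consequently
$$n\,\mathcal R(\hat\pi_{B,w})=\sigma\Big(E\int g^2-\int\pi_X^2\Big)\ge\sigma-1\ge\left(\frac r{48}\right)^{j/2}\ge\left(\frac{k}{49j}\right)^{j/2}.$$
This completes the proof of Theorem 2.2. The same argument applies to the randomized weights of Section 3.

The lower bound is not caused by a few large weights. The function $|K_y|^{1/j}$ is concave on its support. By Berwald's (1947) inequality, the average of $|K_y|^2$ over this support is at most $4^j$ times the squared average of $|K_y|$. Hence $E|K_{Y^B}|\le4^j/S_B\le4^j$. For fixed $B$, an IWMDE thus vanishes outside a set of expected marginal probability at most $n4^j/\sigma$, even if its weights are fitted to the whole sample.

### 4.2 Projections, Information and Regression

Theorem 2.1 also limits how much dependence a covariance matrix can miss.

**Corollary 4.1** *(i) If the uniform distribution on a convex body $K\subset R^k$ has identity covariance, then its orthogonal projection $P_FK$ onto any subspace $F$ of codimension $j$, $1\le j<k$, satisfies*
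$$|P_FK|\le(Ck/j)^{j/2}|K|.$$

*(ii) If $(X,Y)$ is log-concave on $R^j\times R^{k-j}$, then its mutual information satisfies*
$$I(X;Y)\le\frac12\log\frac{\det\Sigma_x}{\det\Sigma_{x\cdot y}}+\frac j2\log\frac{Ck}{j}.$$

*(iii) If in addition $j=1$, then $\Sigma_{x\cdot y}\le Ck\,E\operatorname{Var}(X|Y)$.*

**Proof:** For (i), take $y$ to be the coordinate in $F$. Then $S(\pi)=|P_FK|/|K|$.

By Jensen's inequality, the conditional entropy satisfies $h(X|Y)\ge-\log S(\pi)$. Normal distributions maximize entropy for a given covariance. Hence $h(X)\le\log\sigma+Cj$, and $e^{2h(X|Y)}\le C\,E\operatorname{Var}(X|Y)$ when $j=1$. Parts (ii) and (iii) now follow from (2.2). ■

The first term in (ii) is the mutual information of a normal vector with the same covariance. Part (iii) says that the best linear predictor is within a factor $Ck$ of the best predictor in mean squared error. The cube of Section 4.1 shows that (i) is sharp apart from the value of $C$.

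## 5 Discussion

For log-concave posteriors, a universal weighting rule exists and achieves the best worst-case order available to any linearly reparametrized IWMDE. The dimension does matter. The number of independent draws required for a given risk grows in the worst case like $\sqrt k$ for a univariate marginal, and like $k$ for a bivariate one.

Three restrictions should be kept in mind. Firstly, the bounds concern integrated error, not the error at a prescribed point. Secondly, the lower bound is for independent draws and for estimators that hold a linear function of the parameter fixed while $x$ varies. It does not cover nonlinear reparametrizations or biased smoothing. A smoother that ignores the nuisance parameter has an error free of $k$, and may be preferable when $n$ is small. Thirdly, the variance bounds use log-concavity, although the unbiasedness of (3.2) with the original Step 3 does not.

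## Appendix A: A Variance Inequality

**Lemma A.1** *Let $\Omega\subset R^m$ be bounded, open and convex. Let $W,U:\Omega\to R$ be such that $W+U$ and $W-U$ are convex. Under the probability measure $\mu\propto e^{-W}$,*
$$\inf_{\ell\ \mathrm{affine}}E(U-\ell)^2\le m.$$

The test functions, the tensor estimate and the density argument below are those of OpenAI (2026, Sections 4–6); see also Liu, Sun and Xiong (2026) and Han and Zhu (2026). We give the details because we need this form of the conclusion, without symmetry.

**Proof:** *Step 1: Smoothing.* For $s\ge1$, replace each function $V=W\pm U$ by $\inf_{z\in\Omega}\{V(z)+s|y-z|^2\}$. Convolve with an even mollifier of radius $1/s$, and add $|y|^2/s$. This defines smooth functions $W_s\pm U_s$ on $R^m$ whose Hessians lie between two positive multiples of the identity.

As $s\to\infty$, they converge to $W\pm U$ locally uniformly in $\Omega$, and to $+\infty$ outside $\bar\Omega$. They exceed $\operatorname{dist}(y,\Omega)^2$ minus a fixed constant, so $\int e^{-W_s}\to\int_\Omega e^{-W}$. If the inequality holds for $(W_s,U_s)$, the best affine functions have bounded coefficients. Fatou's lemma along a subsequence then gives the result.

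We may therefore work on $R^m$ with smooth $W$ and $U$, where $H=\nabla^2W$ is bounded, $H\ge\epsilon I$ and $-H\le\nabla^2U\le H$. By translation, we assume that $\mu$ has mean zero.

*Step 2: Moment coordinates.* We use the following known fact. For such a measure there is a smooth function $\psi$, with bounded positive definite Hessian, such that $\nabla\psi$ is a diffeomorphism of $R^m$ carrying the probability density $e^{-\psi}$ to $\mu$. See Liu, Sun and Xiong (2026, Section 3.1). The Hessian bound is due to Klartag (2014); see also Fathi (2019, Corollary 2.4).

Put $\tau=\nabla^2\psi\circ(\nabla\psi)^{-1}$. Write $\partial_a^*=-\partial_a+\partial_aW$ for the adjoint of $\partial_a$ in $L^2(\mu)$, and sum over repeated indices. Integration by parts under $e^{-\psi}$ and the chain rule give
$$\partial_b^*\tau_{ab}=y_a,\qquad\tau_{al}\partial_l\tau_{bc}\ \text{ is symmetric in }a,b,c.\tag{A.1}$$
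In particular, $E\operatorname{tr}(H\tau)=E(y\cdot\nabla W)=m$. Define the symmetric operator
$$Au=\partial_a^*(\tau_{ab}\partial_bu)=y\cdot\nabla u-\operatorname{tr}(\tau\nabla^2u).$$

For $u\in C_c^\infty$, set
$$N=\tau\nabla^2u,\qquad M=N\tau,\qquad v_a=\partial_b^*M_{ab},\qquad f=\partial_a^*v_a.$$
With subscripts on $u$ denoting derivatives, (A.1) gives
$$v_a=\tau_{ab}u_{bc}y_c-(\tau_{al}\partial_l\tau_{bc})u_{bc}-\tau_{al}\tau_{bc}u_{lbc}=\tau_{al}\partial_l(A-1)u.$$
Thus $f=A(A-1)u$. For every smooth $F$, two integrations by parts give
$$E(Ff)=E\operatorname{tr}(M\nabla^2F).\tag{A.2}$$

*Step 3: The tensor estimate.* We show that
$$\mathcal H\stackrel{def}{=}E\operatorname{tr}(HM\tau^{-1}M)\le Ef^2.\tag{A.3}$$
Let $P_{ac}=\partial_cv_a$. The commutation rule $\partial_c\partial_b^*=\partial_b^*\partial_c+H_{bc}$ yields
$$Ef^2=E\operatorname{tr}P^2+E(v^THv)\ge E\operatorname{tr}P^2.$$
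The matrix $P\tau$ is the Hessian of $\{(A-1)u\}\circ\nabla\psi$, so it is symmetric. So is $N\tau$. Hence $P-N$ has real eigenvalues, and $\operatorname{tr}P^2\ge2\operatorname{tr}(PN)-\operatorname{tr}N^2$.

Apply the commutation rule to $v_a=\partial_b^*M_{ab}$ and to $y_a=\partial_b^*\tau_{ab}$. This gives
$$E\operatorname{tr}(PN)=\mathcal H+E(\partial_cM_{ab}\,\partial_bN_{ca}),\qquad E\operatorname{tr}N^2=\mathcal H+E\{\partial_c\tau_{ab}\,\partial_b(N^2)_{ca}\}.$$
Therefore $Ef^2\ge\mathcal H+E\Xi$, where
$$\Xi=2\,\partial_cM_{ab}\,\partial_bN_{ca}-\partial_c\tau_{ab}\,\partial_b(N^2)_{ca}.$$

The quantity $\Xi$ is invariant under linear changes of coordinates. At a given point we may thus assume that $\tau=I$ and $\nabla^2u=\operatorname{diag}(h_a)$. Abbreviate $s=u_{abc}$ and $t=\partial_c\tau_{ab}$, both of which are then symmetric in $a,b,c$. We have
$$\partial_cM_{ab}=s+(h_a+h_b)t,\qquad\partial_bN_{ca}=s+h_at,\qquad\partial_b(N^2)_{ca}=(h_a+h_c)(s+h_at).$$
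Exchange $b$ and $c$ in the term containing $h_c$, and then symmetrize in $a$ and $b$. The result is
$$\Xi=\sum_{a,b,c}(s+h_at)\{2s+(h_a+h_b)t\}=\frac12\sum_{a,b,c}\{2s+(h_a+h_b)t\}^2\ge0.$$
This proves (A.3).

Now write $\nabla^2U=H^{1/2}JH^{1/2}$ with $\|J\|\le1$. By (A.2), (A.3) and the Cauchy–Schwarz inequality,
$$|E(Uf)|\le E\big(\|H^{1/2}\tau^{1/2}\|_{HS}\,\|\tau^{-1/2}MH^{1/2}\|_{HS}\big)\le\sqrt{m\mathcal H}\le\sqrt m\,\|f\|_2.\tag{A.4}$$

*Step 4: Density.* By (A.2), affine functions are orthogonal to all the functions $f$. In view of (A.4), it suffices to prove the converse. Let $F\in L^2(\mu)$ be orthogonal to every $f$. By elliptic regularity $F$ is smooth, and $G=(A-1)F$ satisfies $AG=0$.

Write $\Gamma(g,g')=\nabla g^T\tau\nabla g'$ and $\Gamma(g)=\Gamma(g,g)$. For smooth $g$ and $\phi\in C_c^\infty$, integration by parts gives
$$E\{\phi^2\Gamma(g)\}\le4E\{g^2\Gamma(\phi)\}+2E(\phi^2gAg).\tag{A.5}$$
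Let $\chi$ be a standard cutoff, equal to one for $|y|\le\rho$ and zero for $|y|\ge2\rho$. Since $\tau$ is bounded, $\Gamma(\chi)=O(\rho^{-2})$ and $A\chi=O(1)$ as $\rho\to\infty$. By (A.5),
$$\|\chi^3\Gamma(G)^{1/2}\|_2=O(\rho^{-1})\|\chi^2G\|_2.$$
It follows that
$$\|\chi^2G\|_2^2=E\big[F\{GA(\chi^4)-8\chi^3\Gamma(\chi,G)-\chi^4G\}\big]=O(1)\|F\|_2\|\chi^2G\|_2.$$
Thus $G\in L^2$. The preceding display then shows that $G$ is constant.

The function $F_1=F+G$ satisfies $AF_1=F_1$, and (A.5) gives $E\Gamma(F_1)<\infty$. For $u=\chi F_1$ we obtain
$$(A-1)u=F_1A\chi-2\Gamma(\chi,F_1)\to0\quad\text{in }L^2.$$
By (A.2),
$$E\|\tau^{1/2}\nabla^2u\,\tau^{1/2}\|_{HS}^2=E\{Au\cdot(A-1)u\}\to0.$$
Hence $\nabla^2F_1=0$, and $F$ is affine. ■

## Appendix B: Proof of Theorem 2.1

We use four known results.

* Marginals of log-concave functions are log-concave (Prékopa 1973).
* A convex body $K\subset R^j$ satisfies $|K-K|\le4^j|K|$ (Rogers and Shephard 1957).
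* A symmetric convex body $D\subset R^j$ and its polar satisfy $|D||D^\circ|\ge(c/j)^j$ (Bourgain and Milman 1987).
* A log-concave density $p$ on $R^j$ satisfies $(\sup p)\{\det\operatorname{Cov}(p)\}^{1/2}\le C^j$. This is the slicing theorem (Klartag and Lehec 2025).

If $S=S(\pi)$ is large, the conditional distributions of $X$ are narrow, and they tolerate large exponential tilts. We shrink these tilts by a factor of order $\sqrt{j/k}$. Lemma A.1 shows that their effect on $Y$ can then be offset by a linear tilt. This forces $X$ to be close to a linear function of $Y$.

**Proof:** When $\pi$ is conditioned on increasing balls, both $S$ and $\Sigma$ converge to their original values. We may therefore assume that $\pi$ has bounded support and, by translation, mean zero. Let $\Omega$ be the interior of the support of $Y$. It contains the origin.

*Step 1: A large set of conditional tilts.* Let $K_{y,t}=\{x:\pi(x,y)\ge t\}$. For $z\in R^j$, define
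$$\Phi(z)=\int\sup_x\min\{\pi(x+z,y),\pi(x,y)\}\,dy=\int\!\!\int_0^\infty1\{z\in K_{y,t}-K_{y,t}\}\,dt\,dy.$$
Minima, partial suprema and marginals preserve log-concavity. So $\Phi$ is even and log-concave, with $\Phi(0)=S$. Since $\iint|K_{y,t}|\,dt\,dy=1$, the Rogers–Shephard inequality gives $1\le\int\Phi\le4^j$.

Let $D$ be the closure of $\{\Phi\ge e^{-j}S\}$. It is a symmetric convex body, and we write $\|\cdot\|_D$ for its norm. Markov's inequality and log-concavity along rays give
$$|D|\le(4e)^j/S,\qquad\Phi(z)\le S\,e^{j-j\|z\|_D}.\tag{B.1}$$

Put $L_\xi(y)=\int e^{\xi\cdot x}\pi(x,y)\,dx$, so that $L_0$ is the density of $Y$. Since $ab\le(a+b)\min(a,b)$ for $a,b\ge0$,
$$\int\pi(x+z,y)\pi(x,y)\,dx\le2L_0(y)\sup_x\min\{\pi(x+z,y),\pi(x,y)\}.$$
Multiply by $e^{\xi\cdot z}/L_0(y)$ and integrate over $z$ and $y$. With the Cauchy–Schwarz inequality, this gives
$$\Big(\int_\Omega\sqrt{L_\xi L_{-\xi}}\Big)^2\le\int_\Omega\frac{L_\xi L_{-\xi}}{L_0}\le2\int e^{\xi\cdot z}\Phi(z)\,dz.$$
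For $\xi\in(j/2)D^\circ$ we have $\xi\cdot z\le j\|z\|_D/2$. Also
$$\int e^{-j\|z\|_D/2}dz=j!\,(2/j)^j|D|\le2^j|D|.$$
By (B.1),
$$\Big(\int_\Omega\sqrt{L_\xi L_{-\xi}}\Big)^2\le2(8e^2)^j\le e^{5j},\qquad\xi\in(j/2)D^\circ.\tag{B.2}$$

*Step 2: From conditional tilts to linear tilts.* Define
$$\lambda(\xi)=\min_{\eta\in R^m}\log Ee^{\xi\cdot X+\eta\cdot Y}.$$
Because $0\in\Omega$, the minimum is attained at a unique $\eta$. Let $\pi_\xi$ be the corresponding exponential tilt of $\pi$. Jensen's inequality gives $\lambda\ge0$. By the implicit function theorem, $\lambda$ is smooth, and
$$E_{\pi_\xi}Y=0,\qquad\nabla\lambda(\xi)=E_{\pi_\xi}X,\qquad\nabla^2\lambda(\xi)=\Sigma_{x\cdot y}(\pi_\xi)>0.\tag{B.3}$$

Fix $\xi\in(j/2)D^\circ$, and define $W$ and $U$ on $\Omega$ by
$$L_\xi=e^{-W+U},\qquad L_{-\xi}=e^{-W-U}.$$
By Prékopa's theorem, $W\pm U$ are convex. The function $U$ is bounded because $X$ is bounded. For $|\alpha|\le1/2$, let
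$$G(\alpha)=\min_\eta\log\int_\Omega e^{-W+\alpha U+\eta\cdot y}\,dy.$$

As in (B.3), $G''(\alpha)=\inf_{\ell\ \mathrm{affine}}E(U-\ell)^2$. The expectation is under the density proportional to $e^{-W_\alpha}$, where $W_\alpha=W-\alpha U-\eta\cdot y$ at the minimizing $\eta$. Both functions $W_\alpha\pm U/2$ are convex. Lemma A.1 therefore gives
$$G''(\alpha)\le4m.$$

Hölder's inequality gives
$$L_{\alpha\xi}\le L_\xi^{(1+\alpha)/2}L_{-\xi}^{(1-\alpha)/2}=e^{-W+\alpha U}.$$
Thus $0\le\lambda(\alpha\xi)\le G(\alpha)$ for both signs of $\alpha$. By (B.2), $2G(0)\le5j$. From now on let $\alpha=\frac12\sqrt{j/k}$. Then
$$\lambda(\alpha\xi)\le G(\alpha)+G(-\alpha)\le2G(0)+4m\alpha^2\le6j.$$
Writing $\Delta=(\alpha j/4)D^\circ$, we have proved that
$$0\le\lambda\le6j\quad\text{on }2\Delta.\tag{B.4}$$

*Step 3: A tilt with a small regression residual.* We use the averaging argument of Klartag (2006). For $\xi,\zeta\in\Delta$, convexity and (B.4) give
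$$\zeta\cdot\nabla\lambda(\xi)\le\lambda(\xi+\zeta)-\lambda(\xi)\le6j.\tag{B.5}$$
Hence the injective map $\nabla\lambda$ sends $\Delta$ into $6j\Delta^\circ=(24/\alpha)D$. By a change of variables,
$$\int_\Delta\det\nabla^2\lambda\le(24/\alpha)^j|D|.$$
The Bourgain–Milman inequality gives $|\Delta|\ge(c\alpha)^j/|D|$. So some $\xi\in\Delta$ satisfies
$$\{\det\nabla^2\lambda(\xi)\}^{1/2}\le(C/\alpha)^j|D|.$$

Let $V=X-A_\xi Y$, where $A_\xi$ is the matrix of the linear regression of $X$ on $Y$ under $\pi_\xi$. By (B.3), the covariance of $V$ under $\pi_\xi$ is $\nabla^2\lambda(\xi)$. Let $\mathcal E$ be the corresponding ellipsoid of squared Mahalanobis radius $2j$ about its mean. By Markov's inequality and the volume formula for a ball,
$$\pi_\xi(V\in\mathcal E)\ge\tfrac12,\qquad|\mathcal E|\le(C/\alpha)^j|D|.$$

*Step 4: Return to $\pi$.* By (B.3) and (B.5),
$$KL(\pi_\xi\|\pi)=\xi\cdot\nabla\lambda(\xi)-\lambda(\xi)\le6j.$$
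Every event $\mathcal A$ satisfies
$$KL(\pi_\xi\|\pi)\ge\pi_\xi(\mathcal A)\log\{1/\pi(\mathcal A)\}-\log2.$$
Therefore $\pi(V\in\mathcal E)\ge e^{-12j}/4$.

Under $\pi$, the density of $V$ is log-concave, and its supremum is at least $e^{-12j}/(4|\mathcal E|)$. Moreover $\operatorname{Cov}_\pi(V)\ge\Sigma_{x\cdot y}$, because least squares minimizes the residual covariance. The slicing theorem and (B.1) now give
$$(\det\Sigma_{x\cdot y})^{1/2}\le\{\det\operatorname{Cov}_\pi(V)\}^{1/2}\le C^j|\mathcal E|\le\frac{(C/\alpha)^j}{S}.$$
Since $\alpha=\frac12\sqrt{j/k}$, this is (2.2). ■
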